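# An Intrinsic Characterization of Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on an open subset of $\mathbb R^n$ is shown to be locally piecewise $C^k$ ($1\le k<\infty$) if and only if the following holds locally, for some integer $N$ and some modulus of continuity: the function is $C^k$ on a dense open set, and among any $N+1$ points of this set there are two whose Taylor polynomials satisfy Whitney's inequalities. In that case $N(n\lfloor\log_2N\rfloor+1)$ pieces suffice, and for $n,N\ge2$ more than $nN/9$ may be needed. An equivalent condition uses function values only. For Lipschitzian quasidifferentiable functions and $k=1$, the condition can be stated through the Demyanov difference. Finite maxima of $C^1$ functions and piecewise $C^k$ semialgebraic functions are also characterized.

## 1. Introduction

Multiplier rules with small sets of generalized gradients were obtained by Ioffe [10] and, within the quasidifferential calculus of Demyanov and Rubinov [5], by Gao [8] and Dolgopolik [6]. The rules in [8] use the Demyanov and Rubinov differences, which can be computed when the quasidifferentials are pairs of polytopes. The class singled out for this purpose at the end of [8] is that of piecewise $C^1$ functions. It is also a basic class in the study of nonsmooth equations and parametric programs [1, 16, 18].

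The definition of this class asks for a list of smooth pieces. A value function, a solution mapping or a limit of functions does not come with such a list. Several necessary conditions are known: the directional derivative is piecewise linear, the gradient has finitely many limits at each point [18], and isolated singularities are excluded in dimension at least two [17]. We are not aware of an earlier condition on the function alone that is both necessary and sufficient.

We give such a condition here. By Whitney's theorem [9, 21], a family of Taylor polynomials belongs to one smooth function if every two members are compatible. We prove that it belongs to boundedly many smooth functions if *some* two among every $N+1$ members are compatible. Necessity is the pigeonhole principle. The difficulty in the converse is that the pieces must be assigned consistently at infinitely many scales, and that topological obstructions can force more than $N$ of them. Our bound on their number is optimal up to a factor of order $\log N$.

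The closest results known to us are the finiteness principles for a single smooth function, due to Brudnyi and Shvartsman (see [2]) and to Fefferman [7]. There is also an analogy with coverings of planar sets by convex sets [15]. Our proof borrows shifted grids [3] and the argument that colors graphs built by unions and joins [19].

Sec. 2 collects notation and known results. Necessary conditions are given in Sec. 3 and proved sufficient in Sec. 4. Sec. 5 contains the lower bound, and Sec. 6 discusses limitations.

## 2. Preliminaries

Throughout, $k\ge1$ is an integer and $|\cdot|$ is the maximum norm. A continuous function $f$ on an open set $\Omega\subset\mathbb R^n$ is a *selection* of $F_1,\dots,F_N$, called its pieces, if
$$f(x)\in\{F_1(x),\dots,F_N(x)\},\quad x\in\Omega.$$
It is *piecewise $C^k$ near $\bar x$* if it is a selection of finitely many $C^k$ functions on a neighborhood of $\bar x$.

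Let $U_k(f)$ be the open set of points near which $f$ is $C^k$. For $x\in U_k(f)$, let $T_xf$ be the Taylor polynomial of degree $k$. Denote by $\mathcal B_kf(x)$ the set of all limits of $D^kf(x_j)$ with $x_j\in U_k(f)$ and $x_j\to x$.

If $f$ is quasidifferentiable at $x$, we write
$$\mathcal Df(x)=\underline\partial f(x)\,\dot-\,(-\overline\partial f(x))$$
for the Demyanov difference. It is the closed convex hull of the gradients of $f'(x;\cdot)$ over any set of full measure on which the two support functions are differentiable [5, 8]. In particular, $\mathcal Df(x)=\{\nabla f(x)\}$ if $f$ is differentiable at $x$.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. Every bounded uniformly continuous function has a modulus of continuity of this kind. For $F\in C^k(\mathbb R^n)$, put
$$[F]=\max_{|\alpha|=k}\ \sup_{x\ne y}\frac{|\partial^\alpha F(x)-\partial^\alpha F(y)|}{\omega(|x-y|)},$$
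where $|\alpha|$ is the order of the multi-index $\alpha$. Let $\mathcal P$ be the space of polynomials of degree at most $k$. For $P\in\mathcal P$ and $r>0$, put
$$\|P\|_{x,r}=\max_{|\alpha|\le k}\frac{|\partial^\alpha P(x)|}{r^{k-|\alpha|}\omega(r)}.$$
For $P\ne0$ this quantity decreases continuously from $\infty$ to $0$ as $r$ increases. Set $A=e^n$. Concavity of $\omega$ and Taylor's formula give
$$\|P\|_{x,r}\le\lambda^{k+1}\|P\|_{x,\lambda r}\quad\text{if }\lambda\ge1,\tag{2.1}$$
$$\|P\|_{y,r}\le A\|P\|_{x,r}\quad\text{if }|x-y|\le r.\tag{2.2}$$

**Definition 2.1.** *A jet is a pair $p=(x_p,P_p)\in\mathbb R^n\times\mathcal P$. Jets $p,q$ with $x_p\ne x_q$ are called $M$-compatible if*
$$\|P_p-P_q\|_{x,\,|x_p-x_q|}\le M\quad\text{for }x=x_p\text{ and }x=x_q.$$
*Jets with the same base point are $M$-compatible if they are equal. "Compatible" means $1$-compatible.*

Replacing $\omega$ by $M\omega$ turns $M$-compatibility into compatibility. By Taylor's formula, any two jets $(x,T_xF)$ of a function with $[F]\le1$ are $A$-compatible. The converse is classical.

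**Proposition 2.1** [9, 21; 2, Ch. 2]. *If $J$ is a set of pairwise $M$-compatible jets, then there is $F\in C^k(\mathbb R^n)$ with $[F]\le C(n,k)M$ and $T_{x_p}F=P_p$ for all $p\in J$.*

**Proposition 2.2** [4]. *Let $L$ be a positive integer. If every finite subgraph of a graph can be properly colored with $L$ colors, then so can the whole graph.*

Below, "definable" refers to a fixed o-minimal structure on the real field, for instance that of semialgebraic sets. For a definable function $f$ on an open set, $U_k(f)$ is definable and dense, by $C^k$ cell decomposition.

**Proposition 2.3** [11, 12]. *A bounded definable set is a finite union of sets $S_i$ with the following property. For some constant $\Gamma$, any $x,y\in S_i$ can be joined in $S_i$ by an arc of length at most $\Gamma|x-y|$.*

## 3. Necessary Conditions

**Theorem 3.1.** *Suppose that near $\bar x$ the continuous function $f$ is a selection of $N$ functions of class $C^k$. Then there are an open ball $B$ centered at $\bar x$ and a modulus $\omega$ such that:*

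(a) *On $B$, $f$ is a selection of $N$ functions with $[F_i]\le1$.*

(b) *$U_k(f)\cap B$ is dense in $B$, and among any $N+1$ points of it there are two whose jets $(x,T_xf)$ are compatible.*

(c) *$D^kf$ is bounded on $U_k(f)\cap B$, and $\mathcal B_kf(x)\subset\{D^kF_1(x),\dots,D^kF_N(x)\}$ for $x\in B$.*

(d) *If $k=1$ and $f$ is quasidifferentiable on $B$, then among any $N+1$ pairs $(x,v)$, with $x\in B$ and $v$ an extreme point of $\mathcal Df(x)$, there are two pairs $(x,v)$, $(x',v')$ such that*
$$|v-v'|\le\omega(r),\qquad |f(x')-f(x)-v^T(x'-x)|\le r\,\omega(r),\tag{3.1}$$
*where $r=|x-x'|$.*

*Proof.* Multiply the pieces by a cutoff function equal to $1$ on a ball $B$, and choose $\omega$ with $[F_i]\le1/A$ for all $i$. This gives (a), and any two jets of one piece are compatible.

The finitely many relatively closed sets $\{f=F_i\}$ cover $B$, so the union of their interiors $O_i$ is dense in $B$. It is contained in $U_k(f)$. Each $x\in U_k(f)\cap B$ lies in the closure of some $O_i$, and then $T_xf=T_xF_i$ by continuity. This proves (c), and (b) follows from the pigeonhole principle.

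For (d), the function $f'(x;\cdot)$ is a continuous selection of the linear functions $\nabla F_i(x)^T(\cdot)$ with $F_i(x)=f(x)$. Outside finitely many hyperplanes it coincides locally with one of them. So every extreme point of $\mathcal Df(x)$ equals $\nabla F_i(x)$ for such an index $i$. Two of the $N+1$ pairs have the same index, and they satisfy (3.1). ■

## 4. Sufficient Conditions

Put
$$L(n,N)=N\bigl(n\lfloor\log_2N\rfloor+1\bigr).$$
The following theorem is the main result.

**Theorem 4.1.** *Let $J$ be a set of jets containing no $N+1$ pairwise incompatible members. Then there are $L(n,N)$ functions $F_i\in C^k(\mathbb R^n)$ with $[F_i]\le C(n,k,N)$ such that each $p\in J$ satisfies $P_p=T_{x_p}F_i$ for some $i$.*

We first prepare the grids used in the proof. Put
$$\ell=\lfloor\log_2N\rfloor,\qquad T=n\ell+1,\qquad b=T+1.$$
Given $R>0$, let $h_i=Rb^{-i}$ for $i\ge0$. For $t=0,\dots,T-1$, the cubes of level $i$ in the grid $\mathcal G_t$ are
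$$\frac{Rt}{T}(1,\dots,1)+h_i\bigl(z+[0,1)^n\bigr),\quad z\in\mathbb Z^n.$$
Each cube is partitioned by its children, which are cubes of the next level. Call a point *central at level $i$ in $\mathcal G_t$* if its distance from every bounding hyperplane of that level is at least $h_i/(2T)$.

**Lemma 4.1.** *At a given level, a given point fails to be central in at most $n$ of the grids.*

*Proof.* Since $b^i\equiv1\pmod T$, the hyperplanes of level $i$ in $\mathcal G_t$ have coordinates in $h_i(t/T+\mathbb Z)$. Parallel hyperplanes from different grids are therefore at least $h_i/T$ apart. Hence each coordinate excludes at most one grid. ■

**Lemma 4.2.** *Let $J$ be finite and satisfy the hypothesis of Theorem 4.1. For each $t$ there is a map $c_t:J\to\{1,\dots,N\}$ with the following property. If $c_t(p)=c_t(q)$ and $x_p,x_q$ lie in one cube of level $i$ in $\mathcal G_t$, then*
$$\|P_p-P_q\|_{x_p,h_i}\le2NA.\tag{4.1}$$

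*Proof.* Let $Q$ be a cube of level $i$. Call two jets $p,q\in J$ based in $Q$ *linked* if $\|P_p-P_q\|_{x,h_i}\le1$ for $x=x_p$ and $x=x_q$. Write $p\sim_Qq$ if they are connected by a chain of linked jets based in $Q$. Monotonicity of the norms has two consequences: compatible jets based in $Q$ are linked, and equivalence in $Q$ implies equivalence in every ancestor of $Q$.

In a shortest chain, the first, third, fifth, … members are pairwise unlinked, hence pairwise incompatible. So the chain has at most $2N$ members. By (2.2), $p\sim_Qq$ implies (4.1).

Define a graph on $J$ by making $p,q$ adjacent if they are inequivalent in some cube containing both base points. Adjacent jets are incompatible, so cliques have at most $N$ vertices. It suffices to color this graph properly with $N$ colors.

We claim that every $S\subset J$ with at least two elements splits into two nonempty parts having either all possible edges between them or none.

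If the base points of $S$ occupy several cubes of level $0$, there are no edges between these cubes. If all base points coincide, take a cube so small that it contains no other base point of $J$ and no two distinct jets in it are linked. Then $S$ is a clique.

In the remaining case, let $Q$ be the smallest cube containing all base points of $S$. If $S$ meets several classes of $\sim_Q$, then all edges between different classes are present. Otherwise the members of $S$ are equivalent in $Q$ and in its ancestors. They occupy at least two children of $Q$, and there are no edges between different children. This proves the claim.

In a splitting without edges, both the chromatic number and the clique number are the maxima of those of the parts. In a splitting with all edges, both are the sums. By induction the two numbers coincide on every subset of $J$, and the lemma follows. ■

Lemma 4.2 gives no information about nearby jets separated by a grid hyperplane, and no point need be central at all levels. We now show that only $\ell$ levels matter for each jet.

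*Proof of Theorem 4.1.* Put
$$\Lambda=3^{k+2}A,\qquad K_j=2N(2A\Lambda)^j,\qquad H=2Tb,\qquad M=AH^{k+1}\Lambda K_{\ell+1}.$$
By Proposition 2.1, it is enough to color $J$ with $NT=L(n,N)$ colors so that jets of the same color are $M$-compatible. By Proposition 2.2, we may assume that $J$ is finite.

*Step 1: critical radii.* For $p\in J$ and $0\le j\le\ell+1$, let $r_j(p)$ be the infimum of those $r>0$ for which $J$ contains $2^j$ pairwise incompatible jets $u$ satisfying
$$|x_u-x_p|\le r,\qquad\|P_u-P_p\|_{x_p,r}\le K_j.\tag{4.2}$$
This condition is preserved when $r$ increases. Clearly $r_0(p)=0$. Also $r_{\ell+1}(p)=\infty$, because $2^{\ell+1}>N$. The finite positive numbers among $r_1(p),\dots,r_\ell(p)$ will be called the *critical radii* of $p$.

*Step 2: every conflict occurs at a critical radius.* Suppose that $p,q\in J$ are not $M$-compatible. Put
$$\delta=|x_p-x_q|,\qquad\phi(r)=\|P_p-P_q\|_{x_p,r}.$$
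We claim that $p$ or $q$ has a critical radius $r$ with
$$r\ge H\delta,\qquad\phi(r)>2NA.\tag{4.3}$$

Choose $s_0>s_1>\dots>s_{\ell+1}>0$ with $\phi(s_j)=\Lambda K_j$. If $\delta>0$, then $\phi(\delta)>M/A$ by (2.2), and so $\phi(H\delta)>\Lambda K_{\ell+1}$ by (2.1). Thus $s_{\ell+1}>H\delta$, and this also holds if $\delta=0$.

Let $j$ be the largest index for which both $r_j(p)<s_j$ and $r_j(q)<s_j$. It exists, and $j\le\ell$. Write $s=s_j$. Let $S_p$ and $S_q$ be families of $2^j$ pairwise incompatible jets satisfying (4.2) with radius $s$, for $p$ and $q$ respectively.

For $u\in S_p$ and $v\in S_q$ we have $|x_u-x_v|\le3s$ and, by (2.2),
$$\|P_u-P_v\|_{x_p,s}\ge(\Lambda-1-A)K_j>3^{k+1}A.$$
If $u,v$ were compatible, then $\|P_u-P_v\|_{x_u,3s}\le1$, and (2.1), (2.2) would bound the left side by $3^{k+1}A$. Hence $S_p\cup S_q$ consists of $2^{j+1}$ pairwise incompatible jets. In particular, $j+1\le\ell$.

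For $u\in S_p\cup S_q$ and $w\in\{p,q\}$, we have $|x_u-x_w|\le2s$ and
$$\|P_u-P_w\|_{x_w,2s}\le A(1+\Lambda)K_j\le K_{j+1}.$$
So $r_{j+1}(p)$ and $r_{j+1}(q)$ are both at most $2s_j$. By the maximality of $j$, one of them, say $r$, is at least $s_{j+1}$. It is a critical radius, it exceeds $H\delta$, and
$$\phi(r)\ge\phi(2s_j)\ge2^{-k-1}\Lambda K_0>2NA.$$
This proves (4.3).

*Step 3: the coloring.* Choose $R$ larger than all critical radii. Associate with a critical radius $r$ the level $i$ for which $h_i\le r<bh_i$. Each jet $p$ has at most $\ell$ associated levels. By Lemma 4.1 they exclude at most $n\ell<T$ grids. Choose $t(p)$ so that $x_p$ is central in $\mathcal G_{t(p)}$ at all of these levels, and give $p$ the color
$$\bigl(t(p),\,c_{t(p)}(p)\bigr).$$

Suppose that $p,q$ have the same color but are not $M$-compatible. Take $r$ as in (4.3), and let $i$ be its level. One of $x_p,x_q$ is central at this level in their common grid, and
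$$\delta\le\frac rH<\frac{h_i}{2T}.$$
Both points therefore lie in one cube of level $i$. Lemma 4.2 gives $\phi(h_i)\le2NA$, whereas $\phi(h_i)\ge\phi(r)>2NA$. This contradiction completes the proof. ■

We can now characterize piecewise smooth functions.

**Theorem 4.2.** *Let $f$ be continuous on an open set $\Omega$, and let $E$ be dense in $\Omega$. Suppose that polynomials $P_x\in\mathcal P$ with $P_x(x)=f(x)$ are given for $x\in E$, and that among any $N+1$ of the jets $(x,P_x)$ two are compatible. Then on $\Omega$ the function $f$ is a selection of $L(n,N)$ functions with $[F_i]\le C(n,k,N)$.*

*Consequently, a continuous function is piecewise $C^k$ near $\bar x$ if and only if condition* (b) *of Theorem 3.1 holds for some $B$, $N$ and $\omega$.*

*Proof.* Apply Theorem 4.1. The sets $\{f=F_i\}$ are closed in $\Omega$ and cover $E$, so they cover $\Omega$. The last assertion follows on taking $P_x=T_xf$ and using Theorem 3.1. ■

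The next criterion assumes no differentiability of $f$. It is a finiteness principle for piecewise smooth functions on open sets. Put
$$D=\dim\mathcal P=\binom{n+k}{k},\qquad\nu=N(D-1)+1.$$

**Theorem 4.3.** *Let $f$ be continuous on an open set $\Omega$. Suppose that every set of at most $(N+1)\nu$ points of its graph is covered by the graphs of $N$ functions $G\in C^k(\mathbb R^n)$ with $[G]\le1$. Then on $\Omega$ the function $f$ is a selection of $L(n,N)$ functions with $[F_i]\le C(n,k,N)$.*

*Thus $f$ is piecewise $C^k$ near $\bar x$ if and only if this hypothesis holds on some neighborhood of $\bar x$, for some $N$ and $\omega$.*

*Proof.* All constants below depend only on $n,k,N$. Fix a set $Z$ of $N(\nu-1)+1$ points in the unit ball such that no nonzero element of $\mathcal P$ vanishes at $D$ of them. A generic set has this property, since each of the finitely many interpolation determinants is a nonzero polynomial in the points.

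Let $X\subset\Omega$ be finite. Choose $\varepsilon>0$ such that the points of $X$ are at least $3\varepsilon$ apart and $X+\varepsilon Z\subset\Omega$. For $x\in X$, apply the hypothesis over $x+\varepsilon Z$. By the pigeonhole principle, some $G_x$ with $[G_x]\le1$ agrees with $f$ on a set $Z_x\subset x+\varepsilon Z$ of $\nu$ points. Choose $y_x\in Z_x$ and put
$$p_x=(y_x,T_{y_x}G_x).$$

Consider any $N+1$ points of $X$, and cover the graph over the union of their sets $Z_x$ by $N$ functions as in the hypothesis. For each of these points $x$, one of the $N$ functions, say $G$, agrees with $G_x$ at $D$ points of $Z_x$. By Taylor's formula, the polynomial $T_{y_x}(G-G_x)$ has absolute value at most $2A(2\varepsilon)^k\omega(2\varepsilon)$ at these $D$ points. The choice of $Z$ and rescaling give
$$\|T_{y_x}(G-G_x)\|_{y_x,\varepsilon}\le C_1.$$
Two of the $N+1$ points, say $x$ and $x'$, have the same $G$. Since $|y_x-y_{x'}|\ge\varepsilon$, the jets $p_x,p_{x'}$ are $(C_1+A+AC_1)$-compatible.

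Apply Theorem 4.1 with the corresponding multiple of $\omega$. We obtain $L(n,N)$ functions with $[F_i]\le C_2$ whose graphs contain all the points $(y_x,f(y_x))$, $x\in X$.

Now let $X_j$ increase to a dense subset $X_\infty$ of $\Omega$, and let $\varepsilon_j\to0$. Write the resulting functions as $F_i^j=P_i^j+R_i^j$, where $P_i^j=T_0F_i^j$. By the Arzelà–Ascoli theorem, we may assume that each sequence $R_i^j$ converges locally in $C^k$. Passing to a further subsequence, for each $i$ one of the following holds.

- $P_i^j$ converges. Then $F_i^j$ converges locally in $C^k$ to some $F_i$ with $[F_i]\le C_2$.
- $\|P_i^j\|\to\infty$ and $P_i^j/\|P_i^j\|$ converges to a polynomial $\widehat P_i\ne0$, for a fixed norm on $\mathcal P$.

For $x\in X_\infty$ there is an index $i$ such that $F_i^j(y_x^j)=f(y_x^j)$ for infinitely many $j$, where $y_x^j\to x$. In the first case $F_i(x)=f(x)$. In the second case $\widehat P_i(x)=0$.

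The zero sets of the $\widehat P_i$ are closed and nowhere dense. So the functions of the first kind cover the graph of $f$ over a dense set, and by continuity over $\Omega$. The converse is Theorem 3.1(a). ■

For $k=1$ the criterion can be expressed in terms of quasidifferentials.

**Theorem 4.4.** *Let $f$ be Lipschitzian and quasidifferentiable in a neighborhood of $\bar x$. Then $f$ is piecewise $C^1$ near $\bar x$ if and only if condition* (d) *of Theorem 3.1 holds for some $B$, $N$ and $\omega$. In that case $L(n,N)$ pieces suffice.*

*Proof.* Only sufficiency remains. By Rademacher's theorem, $f$ is differentiable on a dense set, where $\mathcal Df(x)=\{\nabla f(x)\}$. For two such points, (3.1) implies that the first-order jets are $(n+1)$-compatible. Apply Theorem 4.2. ■

The compositions treated in [8] are built from finite maxima of smooth functions. These can be recognized as well.

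**Theorem 4.5.** *A locally Lipschitzian function $f$ is a maximum of finitely many $C^1$ functions near $\bar x$ if and only if there are a ball $B$ centered at $\bar x$, an integer $N$ and a modulus $\omega$ with the following properties, where $E$ is the set of points of differentiability in $B$:*

(i) *For $x\in E$ and $y\in B$,*
$$f(y)\ge f(x)+\nabla f(x)^T(y-x)-|y-x|\,\omega(|y-x|).$$

(ii) *Among any $N+1$ points of $E$, there are two with $|\nabla f(x)-\nabla f(x')|\le\omega(|x-x'|)$.*

*For a convex function,* (i) *holds automatically.*

*Proof.* At a point where a finite maximum is differentiable, its gradient equals that of every active piece. Necessity now follows as in Theorem 3.1.

Conversely, let $x,x'$ satisfy (ii). Using (i) in both directions shows that their jets are $(n+1)$-compatible. Theorem 4.1 gives a finite cover of $E$ by nonempty sets $E_i$, and functions $F_i$ with $[F_i]<\infty$ having the same first-order jets as $f$ on $E_i$. Put $d_i(y)=\operatorname{dist}(y,E_i)$. By (i) and Taylor's formula, there is a constant $C$ such that
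$$F_i(y)-f(y)\le C\,d_i(y)\,\omega(d_i(y)),\quad y\in B.$$

Let $\Delta_i\ge d_i$ be a regularized distance [20, Ch. VI, Sec. 2]. It is bounded by a multiple of $d_i$, and it is smooth with bounded gradient outside $\overline{E_i}$. The function
$$\rho_i(y)=2C\int_0^{\Delta_i(y)}\omega(s)\,ds$$
is then $C^1$ and vanishes on $\overline{E_i}$. By concavity of $\omega$, it is at least $Cd_i\,\omega(d_i)$. Therefore $F_i-\rho_i\le f$ on $B$, with equality on $E_i$. Hence $f=\max_i(F_i-\rho_i)$ on $E$, and by continuity on $B$. ■

For definable functions a pointwise condition is enough. This case does not need Theorem 4.1; it combines Proposition 2.3 with an argument of Whitney [22].

**Theorem 4.6.** *A continuous definable function $f$ is piecewise $C^k$ near $\bar x$ if and only if, for some open ball $B$ centered at $\bar x$, the derivative $D^kf$ is bounded on $U_k(f)\cap B$ and $\mathcal B_kf(x)$ is finite for every $x\in B$.*

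*Proof.* Necessity is Theorem 3.1(c). For sufficiency, take a smaller concentric ball $B'$ and decompose $U_k(f)\cap B'$ into sets $S_i$ as in Proposition 2.3.

We first show that $D^kf$ is uniformly continuous on each $S_i$. Otherwise there are $x_j,y_j\in S_i$, converging to the same point $x\in B$, such that
$$D^kf(x_j)\to W,\qquad|D^kf(y_j)-D^kf(x_j)|\ge\varepsilon>0.$$
For each $t\in[0,\varepsilon]$, the short arc joining $x_j$ to $y_j$ contains a point $z_j$ with $|D^kf(z_j)-D^kf(x_j)|=t$. Since $z_j\to x$, the set $\mathcal B_kf(x)$ contains an element at distance $t$ from $W$. This contradicts its finiteness.

Let $\omega$ be a common modulus of continuity for the restrictions of $D^kf$ to the sets $S_i$. Join $x,y\in S_i$ by an arc in $S_i$ of length $\lambda\le\Gamma|x-y|$. Integrating along the arc, by descending induction on $|\alpha|$, we obtain
$$|\partial^\alpha(f-T_xf)|\le(n\lambda)^{k-|\alpha|}\omega(\lambda)$$
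on the arc. So the jets of $f$ on $S_i$ are pairwise $M$-compatible for some $M$. Proposition 2.1 gives one piece for each $S_i$, and the union of the $S_i$ is dense in $B'$. ■

## 5. The Number of Pieces

The number $N$ in Theorem 4.2 cannot be taken as the number of pieces, even locally and even if the pieces are only required to be $C^1$.

**Theorem 5.1.** *Let $n,N\ge2$ and $k\ge1$. There is a continuous function on $\mathbb R^n$ satisfying the hypothesis of Theorem 4.2, with a linear modulus, such that every representation of it near the origin as a selection of $C^1$ functions has more than $nN/9$ pieces.*

*Proof.* Put $d=\lfloor(n-2)/3\rfloor$ and $m=\lfloor N/2\rfloor$. Write points as $(z,v)\in\mathbb R^{n-d-1}\times\mathbb R^{d+1}$. Since $n-d-1\ge2d+1$, the projective space $\mathbb{RP}^d$ embeds smoothly in the open unit ball of the $z$-space. Let $z\mapsto\pm u(z)$, with $u(z)\in S^d$, be a smooth retraction of a tubular neighborhood onto it.

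Choose a smooth function $\theta\ge0$ equal to $1$ near $\mathbb{RP}^d\times\{0\}$, with compact support in the open unit ball and over this tubular neighborhood. Put
$$g(z,v)=\theta(z,v)\,|u(z)^Tv|,$$
extended by zero. By compactness there is $\eta\in(0,1)$ such that on every ball of radius $\eta$ we have $g=|h|$, where $h$ is smooth with uniformly bounded derivatives up to order $k+1$.

Choose distinct linear functions $l_1,\dots,l_m$ such that each $l_i$ is the unique maximum on a nonempty open cone $\mathcal C_i$. In each cone choose a sequence of balls $B(a,\varepsilon)$ converging to the origin, so that all the doubled balls are disjoint and lie in their cones. Summing over all these balls, define
$$G(x)=\sum\varepsilon^{k+1}g\Bigl(\frac{x-a}{\varepsilon}\Bigr),\qquad f=\max_il_i+G.$$

We verify the hypothesis on the dense set
$$E=\Bigl(U_k(G)\cap\bigcup_i\mathcal C_i\Bigr)\setminus\{0\},$$
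starting with $\omega(r)=r$. For $x\in E$, let $\varepsilon(x)$ be the radius of the chosen ball containing $x$, or zero if there is none. Then $\|T_xG\|_{x,r}$ is uniformly bounded for positive $r\ge\eta\,\varepsilon(x)$.

Given three points of $E$, let $x$ be one with the largest $\varepsilon(x)$. If another of them is at distance at least $\eta\,\varepsilon(x)$ from $x$, the preceding bound and (2.2) show that their jets of $G$ are $M$-compatible, for a fixed $M$. Otherwise all three lie in a ball where $G$ is the absolute value of one smooth function with uniformly bounded derivatives of order $k+1$. Two of the three jets then both belong to this function or both to its negative, and they are again $M$-compatible.

Among any $N+1\ge2m+1$ points of $E$, three lie in the same cone, where $f-G$ is linear. Hence the jets of $f$ satisfy the hypothesis with $\omega(r)=Mr$.

Now suppose that $f$ is a selection of $C^1$ functions $F_1,\dots,F_L$ near the origin. Take a chosen ball $B(a,\varepsilon)\subset\mathcal C_i$ close to the origin. For $u\in S^d$, put $x(u)=a+\varepsilon([u],0)$, where $[u]\in\mathbb{RP}^d$. Approaching $x(u)$ in the direction $(0,u)$ shows that
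$$\nabla l_i+\varepsilon^k(0,u)\in\mathcal B_1f(x(u)).$$
By Theorem 3.1(c), the closed sets
$$Y_s=\{u\in S^d\mid\nabla F_s(x(u))=\nabla l_i+\varepsilon^k(0,u)\},\quad s=1,\dots,L,$$
cover $S^d$. Since $x(u)=x(-u)$, none of them contains an antipodal pair. By the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem [14], a closed cover of $S^d$ with this property has at least $d+2$ nonempty members.

If the ball is close enough to the origin, then $Y_s\ne\emptyset$ forces $\nabla F_s(0)=\nabla l_i$, because there are finitely many pieces and their gradients are continuous. So different cones use disjoint groups of pieces, and
$$L\ge m(d+2)>\frac N3\cdot\frac n3.\qquad■$$

## 6. Concluding Remarks

Polyhedral quasidifferentials do not by themselves imply piecewise smoothness. The convex semialgebraic function
$$f(x_1,x_2)=\sqrt{x_1^4+x_2^2}$$
is smooth except at the origin, where its subdifferential is a segment. Along the curves $x_2=cx_1^2$ its gradient tends to $(0,c/\sqrt{1+c^2})$. Thus $\mathcal B_1f(0)$ is infinite, and $f$ is not piecewise $C^1$ near the origin.

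Definability cannot be dropped from Theorem 4.6. If $(a_j)$ is dense in $[-1,1]$, the convex function $\sum_j2^{-j}|x-a_j|$ is Lipschitzian, and its derivative has at most two limits at each point. But it is not $C^1$ on any subinterval of $[-1,1]$, so it is not piecewise $C^1$ there. In general one has to compare jets at different points and scales, as Theorem 4.2 does.

For a semialgebraic function given by a formula with rational coefficients, the condition of Theorem 4.6 at a rational point is a first-order sentence over the reals, since a semialgebraic set is finite exactly when it is discrete. Piecewise $C^k$ smoothness is therefore decidable for such functions.

We have not determined whether the factor $\log_2N$ in $L(n,N)$ can be removed. Theorem 4.3 is proved for continuous functions on open sets, and we make no claim for values given on an arbitrary set. Finally, we have treated only the existence of smooth pieces. Whether they can be assembled into a minimax formula is a separate question, whose polynomial version has a negative answer [13].
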